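# String Extension Learning Using Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik and Kötzing showed that a computable learner from positive data works by taking suprema in a semi-lattice iff it is set-driven, globally consistent, locally conservative and strongly monotone. They asked which natural classes arise when strong monotonicity is given up.

We answer this with learners that map each word to finitely many linear inequalities and conjecture the shortest solution. Over computable ordered fields, and up to renaming of hypotheses, these are exactly the learners with the first three properties whose mind changes increase a computable rank. For classes of languages, the rank can be dropped as well. A class has a computable learner with the first three properties iff the hard-margin one-class support vector machine identifies all its members, for some computable map from words to finitely supported rational vectors. This map depends on the class, and we give no bound on its running time.

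## 1 Introduction

The setting of this paper is Gold's model of identification in the limit [Gol67]. A learner reads an enumeration of a language and issues a conjecture after each datum. It *TxtEx-learns* the language if, on every enumeration, the conjectures settle on one correct description.

Heinz [Hei10] studied learners that extract finitely many features from each word and collect them. Kasprzik and Kötzing [KK10] replaced sets of features by elements of an upper semi-lattice with computable suprema. Their *String Extension Learners* (SELs) map each word to such an element and conjecture the supremum of the elements seen. The classes so learned are the *String Extension Classes* (SECs). Their main result is the following [KK10, Theorem 14]; see also the journal version [HKK12].

> A total computable learner is an SEL iff it is set-driven, globally consistent, locally conservative and strongly monotone.

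Accordingly, a class has a learner with these four properties iff it is contained in an SEC (cf. [KK10, Theorem 15]). Strong monotonicity forbids a learner ever to retract a word, which excludes some very simple classes. The outlook of [KK10] asks for a characterization in which this property is dropped, possibly in exchange for another one.

We give such characterizations both for learners and for classes. The features of a word will be linear inequalities, and the conjecture will be the shortest vector satisfying all inequalities collected so far. We call these learners *Linear Extension Learners* (LELs). They are defined in Section 2, and Section 3 has examples.

Section 4 treats learners. Theorem 7 shows that weakening strong monotonicity to the increase of *some* computable rank gives exactly the LELs, up to renaming of hypotheses. The coefficients may require one infinitesimal. For strongly monotone learners, rational coefficients suffice.

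Section 5 treats classes and contains our main result, Theorem 12. Here strong monotonicity is removed and nothing takes its place. A class can be learned set-drivenly, globally consistently and locally conservatively iff it is learned by an LEL with a *single* rational inequality $\langle w,a_x\rangle\ge1$ for each word $x$. This LEL is the hard-margin one-class support vector machine of [SPS+01]. Propositions 8 and 15 show that the rank and the non-rational coefficients are needed in Theorem 7, and that in Theorem 12 the machine must be allowed to learn additional languages.

Several earlier results are close to ours.

- Set-driven, consistent and conservative learners are an infinite, effective form of the *violator spaces* of Gärtner, Matoušek, Rüst and Škovroň. These authors showed that the finite acyclic violator spaces are those given by minimization over a linear order [GMRŠ08, Theorem 8]. The equivalence of (ii) and (iii) in Theorem 7 adapts their result.
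- For indexed families, Lange and Zeugmann characterized conservative learning by an effective form of Angluin's tell-tales [Ang80] and related it to set-driven learning [ZL95, LZ96]. The equivalence of (iii)–(v) in Theorem 12 is in substance theirs.
- Kontorovich [Kon07] showed that every countable class is linearly separable under a suitable feature map. We borrow his coordinates in the proof of Theorem 7. Separability alone does not give learnability from positive data, as it also holds for the regular languages.
- Clark, Costa Florêncio and Watkins [CCW11] learn languages from positive data as hyperplanes in the feature spaces of string kernels. Their learners only ever enlarge the conjecture.

What is new here is the representation (i) in each of Theorems 7 and 12.

## 2 Definitions and Basic Properties

Fix a non-empty countable alphabet $\Sigma$. We identify $\Sigma^*$ with $\mathbb N$ by a computable bijection, so words are ordered like numbers. A *language* is a subset of $\Sigma^*$, and $\subset$ is proper inclusion. The letter $\sigma$ ranges over finite sequences of words and pause symbols $\#$. The set of words in $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma\diamond x$ is $\sigma$ followed by $x$. Finite objects are identified with their canonical codes.

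**Definition 1.** A *learner* is a total computable function $h$ from finite sequences to hypotheses, where each hypothesis $v\in\mathbb N$ denotes a language $L(v)$. The hypothesis space is *uniformly decidable* iff "$x\in L(v)$" is decidable. A *text* for $L$ is an infinite sequence of words and pauses whose words are exactly those of $L$. The learner *TxtEx-learns* a class $\mathcal L$ iff, on the initial segments of any text for any $L\in\mathcal L$, it converges to some $v$ with $L(v)=L$.

We use the locking sequence lemma [BB75], which does not require computability. It says that, if $h$ learns $L$, then there is $\sigma$ with $\mathrm{content}(\sigma)\subseteq L=L(h(\sigma))$ such that no extension of $\sigma$ by elements of $L\cup\{\#\}$ changes the hypothesis.

**Definition 2.** A learner $h$ is

- *set-driven* iff $h(\sigma)$ depends only on $D=\mathrm{content}(\sigma)$, in which case we write $h(D)$;
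- *globally consistent* iff always $\mathrm{content}(\sigma)\subseteq L(h(\sigma))$;
- *locally conservative* iff $h(\sigma\diamond x)=h(\sigma)$ whenever $x\in L(h(\sigma))\cup\{\#\}$;
- *strongly monotone* iff always $L(h(\sigma))\subseteq L(h(\sigma\diamond x))$;
- *ranked* iff there is a computable $r:\mathrm{range}(h)\to\mathbb Q$ such that $h(\sigma)\ne h(\sigma\diamond x)$ implies $r(h(\sigma))<r(h(\sigma\diamond x))$.

An algorithm on $\mathrm{range}(h)$ need not halt outside this set. The first four notions are those of [KK10], except that we mention pauses explicitly. This makes no difference for set-driven learners.

If $h$ is set-driven and locally conservative, then for all finite $D,E$,
$$E\subseteq L(h(D))\ \Rightarrow\ h(D\cup E)=h(D).\tag{1}$$
If $h$ is globally consistent and locally conservative, then for all words $x$,
$$x\in L(h(\sigma))\ \Leftrightarrow\ h(\sigma\diamond x)=h(\sigma).\tag{2}$$

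### Linear Extension Learning

Let $F$ be a computable ordered field. Our two examples are $\mathbb Q$ and the field $\mathbb Q(\varepsilon)$ of rational functions, ordered so that $\varepsilon$ is positive and below every positive rational. A *vector* is a sequence over $F$ with finitely many non-zero entries. We write $\langle u,w\rangle=\sum_i u_iw_i$ and $\|w\|^2=\langle w,w\rangle$.

We recall some standard facts. A finite solvable system of inequalities $\langle w,a_i\rangle\ge b_i$ has a unique *shortest* solution $w$, and every solution $u$ satisfies
$$\|u\|^2\ge\|w\|^2+\|u-w\|^2.\tag{3}$$
Over $\mathbb R$ this is the projection theorem, and it carries over to the real closure of $F$ by Tarski's transfer principle [Tar51]. Moreover, $w$ is the shortest vector of the affine space defined by the inequalities that are tight at $w$. Hence $w$ has entries in $F$, and it can be computed by applying Gaussian elimination to every subset of the inequalities.

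For $F=\mathbb Q$, the vector $w$ is also the shortest real solution. Among the real solutions it is characterized by the Karush–Kuhn–Tucker conditions [BV04]:
$$w=\sum_i\alpha_ia_i\quad\text{for some }\alpha_i\ge0\text{ with }\alpha_i(\langle w,a_i\rangle-b_i)=0.\tag{4}$$

**Definition 3.** A *Linear Extension Space* (LES) is a pair $(F,f)$, where $F$ is a computable ordered field and $f$ computably maps each word to a finite set of inequalities over $F$. We require that $f(D)=\bigcup_{x\in D}f(x)$ is solvable for each finite $D$, and denote its shortest solution by $w_f(D)$.

- The language of a vector $w$ is $L_f(w)=\{x\mid w\text{ solves }f(x)\}$.
- The class of the space is $\mathcal L_f=\{L_f(w_f(D))\mid D\text{ finite}\}$.
- The *Linear Extension Learner* of the space is $\psi_f(\sigma)=w_f(\mathrm{content}(\sigma))$.

If $F=\mathbb Q$ and each $f(x)$ consists of one inequality $\langle w,a_x\rangle\ge1$, we call $\mathcal L_f$ a *Margin Class*.

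In the last case, for $D\neq\emptyset$, the vector $w_f(D)$ describes the hyperplane that separates $\{a_x\mid x\in D\}$ from the origin with the largest margin.

**Theorem 4.** For every LES $(F,f)$, the learner $\psi_f$ TxtEx-learns $\mathcal L_f$ using a uniformly decidable hypothesis space. It is set-driven, globally consistent, locally conservative and ranked.

*Proof.* Decidability, set-drivenness and consistency are immediate. If $D\subseteq D'\subseteq L_f(w_f(D))$ with $D'$ finite, then $w_f(D)$ solves the larger system $f(D')$, so $w_f(D')=w_f(D)$. This gives conservativeness. It also shows that $\psi_f$ has converged on a text for $L_f(w_f(D))$ once $D$ has appeared.

By (3), each mind change increases $\|\psi_f(\sigma)\|^2$. To obtain a rank, compose this quantity with a computable order embedding of $F$ into $\mathbb Q$, constructed by placing the elements of $F$ one after another. ∎

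## 3 Examples

Heinz's learners are LELs. For the $k$-factor languages, reserve a coordinate $w_u$ for each $u\in\Sigma^k$, and let $f(x)$ contain $w_u\ge1$ for each factor $u$ of $x$ of length $k$. Then $w_f(D)$ is the characteristic vector of the set of $k$-factors seen.

The following well-known class requires retractions.

**Proposition 5.** The class $\{\Sigma^*\setminus\{y\}\mid y\in\Sigma^*\}$ has a set-driven, globally consistent, locally conservative and ranked learner. It has no strongly monotone learner.

*Proof.* Conjecture $\Sigma^*\setminus\{y\}$ for the least word $y$ not yet seen, and give this hypothesis rank $y$.

Any learner for the class conjectures $\Sigma^*\setminus\{0\}$ on some $\sigma$. Choose $z\notin\mathrm{content}(\sigma)\cup\{0\}$. On a text for $\Sigma^*\setminus\{z\}$ that extends $\sigma$, the learner must retract $z$. ∎

## 4 Properties of LELs

We first check that, given the other three properties, being ranked is a weakening of strong monotonicity. By Proposition 5 it is a proper one.

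**Lemma 6.** Every set-driven, globally consistent, locally conservative and strongly monotone learner $h$ is ranked. For all finite $D$ and $b\in\mathrm{range}(h)$, it satisfies $L(h(D))\subseteq L(b)$ iff $D\subseteq L(b)$.

*Proof.* Let $b=h(D')$. If $D\subseteq L(b)$, then $b=h(D\cup D')$ by (1), so $L(h(D))\subseteq L(b)$. The converse follows from consistency. If $L(h(D))=L(h(D'))$, then $h(D)=h(D\cup D')=h(D')$.

Together with (2), this shows that inclusion of languages is a decidable partial order on $\mathrm{range}(h)$. Every mind change moves strictly up in it. Enumerate $\mathrm{range}(h)$, and give each new hypothesis a rank above the ranks of all earlier hypotheses below it, and below the ranks of all earlier hypotheses above it. This is possible by transitivity. ∎

We say that $h$ is a *renaming* of $\psi_f$ iff there is a computable injection $v\mapsto w_v$ on $\mathrm{range}(h)$ such that always $w_{h(\sigma)}=\psi_f(\sigma)$ and $L_f(w_v)=L(v)$.

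**Theorem 7.** For a learner $h$, the following statements are equivalent.

(i) $h$ is a renaming of $\psi_f$ for some LES $(F,f)$.

(ii) $h$ is set-driven, globally consistent, locally conservative and ranked.

(iii) There is a decidable linear order $\preceq$ on $\mathrm{range}(h)$ such that each $h(\sigma)$ is the $\preceq$-least $v$ with $\mathrm{content}(\sigma)\subseteq L(v)$.

In (i) one can always take $F=\mathbb Q(\varepsilon)$. If $h$ is set-driven, globally consistent, locally conservative and strongly monotone, then (i) holds with $F=\mathbb Q$.

*Proof.* Theorem 4 shows that (i) implies (ii).

*(ii) implies (iii).* Order the hypotheses by their rank $r$, breaking ties by their codes. Let $v=h(D')$ and $D\subseteq L(v)$. Then $h(D\cup D')=v$ by (1). Adding the words of $D'$ to $D$ one at a time shows that $h(D)=v$ or $r(h(D))<r(v)$.

*(iii) implies (i).* A learner as in (iii) is set-driven, globally consistent and locally conservative. By (2), "$x\in L(v)$" is decidable for $v$ in $V=\mathrm{range}(h)$. If $h$ is strongly monotone, let $F=\mathbb Q$ and $\theta=1$. Otherwise let $F=\mathbb Q(\varepsilon)$ and $\theta=\varepsilon$. In view of Lemma 6 and $\mathbb Q\subseteq\mathbb Q(\varepsilon)$, the construction will also prove the two additional claims.

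Let $\bot=h(\emptyset)$, the least element of $V$. Let $V_n=\{h(D)\mid D\subseteq\{0,\dots,n-1\}\}$, and let $t(v)$ be the least $n$ with $v\in V_n$. For $n=0,1,\dots$, effectively choose rationals $m_v$ for all $v$ with $t(v)=n$, and a rational $\delta_n>0$, such that

- $\delta_0\le1/2$ and $\delta_{n+1}\le\delta_n/2$;
- the intervals $[m_v-\delta_{t(v)},m_v+\delta_{t(v)}]$ are pairwise disjoint, lie in $(1,\infty)$, and are arranged according to $\preceq$.

Each step is possible, as finitely many disjoint closed intervals leave open gaps before, between and after them.

Let $S(v)$ be the symmetric difference of $L(v)$ and $L(\bot)$. Take distinct coordinate unit vectors $e$, $e_v$ for hypotheses $v$, and $e'_y$ for words $y$. Put $w_\bot=0$ and, for $v\ne\bot$,
$$w_v=m_ve+\delta_{t(v)}e_v+\theta\sum_{y<t(v),\ y\in S(v)}\delta_ye'_y .$$
These vectors are distinct and have non-negative entries. Define
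$$\lambda_y(w)=\frac{\langle w,e'_y\rangle}{\theta\delta_y}+\sum_{u\in V_y,\ y\in S(u)}\frac{\langle w,e_u\rangle}{\delta_{t(u)}} .$$
Then $\lambda_y(w_v)$ is $1$ if $y\in S(v)$ and $0$ otherwise. The first term accounts for the case $y<t(v)$, and the sum for the case $y\ge t(v)$. (This is the combination of embeddings by instance and by concept from [Kon07].) Let $\chi_y=1-\lambda_y$ if $y\in L(\bot)$, and $\chi_y=\lambda_y$ otherwise. Thus $\chi_y(w_v)$ is $1$ if $y\in L(v)$ and $0$ otherwise.

We claim that, for all $b\in V$,
$$a=h(D)\text{ and }D\subseteq L(b)\ \Rightarrow\ \langle w_b,w_a\rangle\ge\|w_a\|^2.\tag{5}$$
This is trivial if $a=b$ or $a=\bot$. Otherwise $\bot\prec a\prec b$. Let $Y$ be the set of all $y<t(a)$ in $S(a)$ such that $y\ge t(b)$ or $y\notin S(b)$. Since $m_a>1$ and $m_b-m_a>\delta_{t(a)}+\delta_{t(b)}$,
$$\langle w_b-w_a,w_a\rangle=m_a(m_b-m_a)-\delta_{t(a)}^2-\theta^2\sum_{y\in Y}\delta_y^2\ \ge\ \delta_{t(b)}-\theta^2\sum_{y\in Y}\delta_y^2 .$$
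For $\theta=\varepsilon$, the subtracted term is infinitesimal. For $\theta=1$, Lemma 6 gives $L(\bot)\subseteq L(a)\subseteq L(b)$, so $S(a)\subseteq S(b)$. Then all $y\in Y$ are at least $t(b)$, and the sum is at most $\frac43\delta_{t(b)}^2<\delta_{t(b)}$. This proves (5).

Let $f(x)$ consist of the inequality $\chi_x(w)\ge1$ and, for each $D\subseteq\{0,\dots,x\}$, the inequality
$$\langle w,w_{h(D)}\rangle\ \ge\ \|w_{h(D)}\|^2\Big(1+\sum_{y\in D}(\chi_y(w)-1)\Big).\tag{6}$$
Every $w_b$ satisfies (6). If $D\subseteq L(b)$, this is (5). If not, the right side is at most $0$ and the left side is at least $0$. Hence $L_f(w_b)=L(b)$. In particular $w_{h(D)}$ solves $f(D)$, so $(F,f)$ is an LES.

Clearly $w_f(\emptyset)=w_\bot$. Let $D\ne\emptyset$ and $a=h(D)$, and let $w$ solve $f(D)$. Then $w$ satisfies (6) for $D$, and $\chi_y(w)\ge1$ for all $y\in D$. So $\langle w,w_a\rangle\ge\|w_a\|^2$, which gives $\|w\|^2\ge\|w_a\|^2+\|w-w_a\|^2$. Therefore $w_f(D)=w_a$. ∎

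With [KK10, Theorem 14], it follows that the SELs are, up to renaming, precisely the strongly monotone LELs over $\mathbb Q$. Two restrictions in Theorem 7 cannot be removed.

**Proposition 8.**

(i) Some set-driven, globally consistent and locally conservative learner is not ranked.

(ii) Some learner satisfying the conditions of Theorem 7 is not a renaming of any LEL over $\mathbb Q$.

*Proof.* (i) We use the cyclic violator space of [GMRŠ08], with finite sets as hypotheses. For $i\in\{0,1,2\}$, with arithmetic modulo $3$, let $h(D)=\{i,i+1\}$ if $\{i\}\subseteq D\subseteq\{i,i+1\}$. For all other $D$ let $h(D)=D$. This learner has the three properties. Adding $i-1$ to $\{i\}$ changes the hypothesis from $\{i,i+1\}$ to $\{i-1,i\}$, and these three mind changes form a cycle.

(ii) List the words as $p_0,p_1,q,z_0,z_1,\dots$. Define $h$ as in Theorem 7(iii) from hypotheses $u_0\prec u_1\prec\dots\prec b\prec\top$, where
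$$L(u_k)=\{p_{k\bmod2},z_0,\dots,z_k\},\qquad L(b)=\{q,z_0,z_1,\dots\},\qquad L(\top)=\Sigma^*.$$
Then $h$ is computable, $h(\{z_k\})=u_k$, $h(\{q\})=b$ and $h(\{p_0,p_1\})=\top$.

Suppose $h$ is a renaming of $\psi_f$ over $\mathbb Q$. By (3), for $k<l$,
$$\|w_{u_l}-w_{u_k}\|^2\le\|w_{u_l}\|^2-\|w_{u_k}\|^2\quad\text{and}\quad\|w_{u_k}\|^2\le\|w_b\|^2<\|w_\top\|^2 .$$
So the $w_{u_k}$ converge in $\ell^2$ to a limit shorter than $w_\top$. The terms with even $k$ solve $f(p_0)$ and those with odd $k$ solve $f(p_1)$, so the limit solves both. Set to zero all its coordinates that do not occur in these inequalities. The result is a real solution of $f(\{p_0,p_1\})$ shorter than $w_\top$, a contradiction. ∎

## 5 Properties of Margin Classes

Both obstacles in Proposition 8 vanish if we only ask to learn a given class. To show this, we repeatedly refine a finite partition of $\Sigma^*$ whose parts carry vectors. When a part is split, its two halves receive almost equal vectors, and the small difference determines when the learner generalizes from one half to the other.

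**Definition 9.** A *configuration* is a finite set $X$ of *cells* with linearly independent rational vectors $a_c$, $c\in X$. For $E\subseteq X$, let $w(E)$ be the shortest solution of $\langle w,a_c\rangle\ge1$, $c\in E$. Let $\alpha_c(E)$ be its unique multipliers in (4), with $\alpha_c(E)=0$ for $c\notin E$. Put
$$s_c(E)=\langle w(E),a_c\rangle-1,\qquad B(E)=\{c\in X\mid s_c(E)=0\},\qquad I(E)=\{c\in X\mid s_c(E)>0\}.$$
The configuration is *generic* iff $\alpha_c(E)>0$ for all $E\subseteq X$ and $c\in B(E)$.

Thus $B(E)$ and $I(E)$ are the cells on the boundary and in the interior of the conjectured half-space. In a generic configuration, $B(E)\subseteq E\subseteq B(E)\cup I(E)$.

**Lemma 10.** Let $X$ be a generic configuration and $c\in X$. Let $g$ be a rational vector with $\langle w(E),g\rangle\ne0$ whenever $c\in B(E)$. Let $X'=X\cup\{c'\}$ for a new cell $c'$, and let $\pi:X'\to X$ send $c'$ to $c$ and fix all other cells.

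One can compute a vector $a_{c'}$ that makes $X'$ a generic configuration with the following properties. For all $D\subseteq X'$ and $E=\pi(D)$, where primed quantities refer to $X'$,

(i) $B(E)\setminus\{c\}\subseteq B'(D)\subseteq\pi^{-1}(B(E))$;

(ii) $I'(D)=\pi^{-1}(I(E))\cup\{c'\}$ if $c\in D\cap B(E)$ and $\langle w(E),g\rangle>0$, and $I'(D)=\pi^{-1}(I(E))$ otherwise.

*Proof.* Let $e$ be the unit vector of a coordinate not used by $g$ or by any $a_y$, $y\in X$. For rational $\eta>0$, put
$$a_{c'}=a_c+\eta e+\eta^3g .$$
The vectors remain independent. We show that genericity, (i) and (ii) hold for all sufficiently small $\eta$. These conditions are decidable, so a suitable $\eta$ can then be found by search. As there are only finitely many $D$, we may fix one.

Choose $u$ with $\langle u,a_y\rangle=2$ for all $y\in X$. For small $\eta$, it satisfies all inequalities of $X'$. By (4),
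$$\sum_y\alpha'_y(D)=\|w'(D)\|^2\le\|u\|^2,$$
so the multipliers are bounded. Take any accumulation point of them as $\eta\to0$, and add its entry for $c'$ to its entry for $c$. Feasibility and (4) pass to the limit and become the corresponding conditions for $E$. By uniqueness,
$$w'(D)\to w(E),\qquad\alpha'_c(D)+\alpha'_{c'}(D)\to\alpha_c(E),\qquad\alpha'_y(D)\to\alpha_y(E)\quad(y\ne c,c').$$

This has two consequences for small $\eta$. If $\pi(y)\notin B(E)$, then $s'_y(D)$ has the same non-zero sign as $s_{\pi(y)}(E)$. If $y\in B(E)\setminus\{c\}$, then $\alpha'_y(D)>0$ and hence $y\in B'(D)$.

It remains to examine $c$ and $c'$ when $c\in B(E)$. Then $\alpha_c(E)>0$, and $D$ contains at least one of the two cells.

*Case 1: $c\in D$, $c'\notin D$.* Here $D=E$ and $w'(D)=w(E)$. So $\alpha'_c(D)>0$ and $s'_{c'}(D)=\eta^3\langle w(E),g\rangle\ne0$.

*Case 2: $c\notin D$, $c'\in D$.* Here $\alpha'_{c'}(D)\to\alpha_c(E)>0$, so $s'_{c'}(D)=0$. Since $\langle w'(D),e\rangle=\eta\,\alpha'_{c'}(D)$, we get
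$$s'_c(D)=-\eta^2\alpha'_{c'}(D)-\eta^3\langle w'(D),g\rangle,$$
which is negative for small $\eta$.

*Case 3: $c,c'\in D$.* If $\langle w(E),g\rangle>0$, then $w(E)$ strictly satisfies the inequality of $c'$, by Case 1. So $w'(D)=w(E)$, $\alpha'_c(D)>0$ and $c'\in I'(D)$.

Now let $\langle w(E),g\rangle<0$. If $\alpha'_{c'}(D)=0$, then (4) gives $w'(D)=w'(D\setminus\{c'\})$, which violates the inequality of $c'$ by Case 1. If $\alpha'_c(D)=0$, then $w'(D)=w'(D\setminus\{c\})$, which violates the inequality of $c$ by Case 2. So both multipliers are positive, and $c,c'\in B'(D)$.

In each case, genericity, (i) and (ii) hold. ∎

**Lemma 11.** Let $(H_j)_{j\in\mathbb N}$ be uniformly decidable languages, and let $(T_j)_{j\in\mathbb N}$ be a computable sequence of finite sets with $T_j\subseteq H_j$. Then there is a Margin Class containing every $H_j$ for which no $k$ satisfies $T_k\subseteq H_j\subset H_k$.

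*Proof.* We build a growing generic configuration. Each cell $c$ has a set $[c]$ of words, given by a decision procedure. These sets are disjoint and cover $\Sigma^*$. Some may be empty, and the construction never needs to know which.

A cell is *open* or *closed*. A closed cell contains exactly one word, is identified with that word, and is never split. Cells may also carry numbers as *marks*. We start with one open, unmarked cell, with set $\Sigma^*$ and a coordinate unit vector.

To *split $c$ along $Z$ using $g$*, apply Lemma 10, move the words of $[c]\setminus Z$ to $c'$, and leave $[c]\cap Z$ in $c$. The new cell is open and inherits the marks of $c$. No existing vector changes. A split is *plain* if $g=-a_c$. In that case $\langle w(E),g\rangle=-1$ whenever $c\in B(E)$.

Stage $j=0,1,\dots$ has three steps.

1. For each $x\in T_j\cup\{j\}$ lying in an open cell $c$, plainly split $c$ along $\{x\}$ and close $c$. This defines $a_x=a_c$.
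2. Plainly split along $H_j$ each cell $c$ that is open at the start of this step. Then give the mark $j$ to these cells $c$ (not to the new cells $c'$), and to all closed cells whose word is in $H_j$.
3. For each cell $c$ that is open and marked $j$ at the start of this step, in turn, split $c$ along $\{x\in[c]\mid\text{no }y<x\text{ is in }[c]\}$, using the vector $g$ defined below. Both halves stay open.

From Step 2 of stage $j$ on, $H_j$ is the union of the sets of the cells marked $j$.

The vector $g$ in Step 3 is computed from the current configuration $X$. For $E\subseteq X$, put
$$p(E)=\sum_{t\in T_j}s_t(E),\qquad q(E)=\sum_{y\text{ not marked }j}\alpha_y(E)\ \ge0 .$$
Choose a rational $\gamma>0$ below all non-zero values $|p(E)|$. Choose a rational $M>0$ with $Mq(E)>\gamma+p(E)$ whenever $q(E)>0$. By independence, there is a rational vector $z$ such that $\langle a_y,z\rangle$ is $0$ for the cells marked $j$ and $1$ for the other cells. Thus $\langle w(E),z\rangle=q(E)$. Let
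$$g=(\gamma-|T_j|)\,a_c+\sum_{t\in T_j}a_t-Mz .$$
Whenever $c\in B(E)$, we have
$$\langle w(E),g\rangle=\gamma+p(E)-Mq(E)\ne0,$$
so Lemma 10 applies. For these $E$ we note two facts.

(a) If $T_j\subseteq E$ and all cells of $E$ are marked $j$, then $\langle w(E),g\rangle>0$. Indeed, $p(E)\ge0$ and $q(E)=0$.

(b) If $\langle w(E),g\rangle>0$ and $I(E)=\emptyset$, then $T_j\subseteq B(E)$ and all cells of $B(E)$ are marked $j$. Indeed, $q(E)=0$, which gives the marks by genericity. Further, $p(E)>-\gamma$ and every $s_t(E)$ is at most $0$. So $p(E)=0$, and $s_t(E)=0$ for all $t\in T_j$.

The construction is effective, and $a_x$ is defined by stage $x$. The vectors $a_x$ are linearly independent. Hence $f(x)=\{\langle w,a_x\rangle\ge1\}$ defines an LES, and $\mathcal L_f$ is a Margin Class.

*Claim 1. At all times, if $E$ is a set of cells with $I(E)\ne\emptyset$, then there is $k$ such that $T_k\subseteq B(E)$ and all cells of $B(E)\cup I(E)$ are marked $k$.*

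Initially every $I(E)$ is empty. Closing cells and adding marks preserve the claim. Consider a split of $c$, a set $D$ with $I'(D)\ne\emptyset$, and $E=\pi(D)$.

If $I(E)\ne\emptyset$, induction gives a suitable $k$ for $E$. If $I(E)=\emptyset$, then Lemma 10(ii) gives $c\in B(E)$ and $\langle w(E),g\rangle>0$. The split therefore belongs to Step 3 of some stage $j$, and by (b), $k=j$ is suitable for $E$.

In both cases the cells of $T_k$ are closed, so $c\notin T_k$. By Lemma 10(i), $T_k\subseteq B'(D)$. Lemma 10 also shows that $\pi$ maps $B'(D)\cup I'(D)$ into $B(E)\cup I(E)$. As marks are inherited, $k$ is suitable for $D$. This proves Claim 1.

For a word $x$, let $\bar x$ be its current cell. For a set $D$ of words, let $\bar D=\{\bar x\mid x\in D\}$.

*Claim 2. For each $j$ there is a finite $D\subseteq H_j$ such that, at all times after stage $j$, we have $\bar x\in I(\bar D)$ for all $x\in H_j\setminus D$.*

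At the start of Step 3 of stage $j$, let $E$ be the set of cells that are marked $j$ and contain a word. Let $D=\{\min[c]\mid c\in E\}$. Note that $T_j\subseteq E$. During Step 3, each cell of $E$ keeps its vector and its least word. So $\bar D=E$ throughout this step, and $w(E)$ does not change.

Every $x\in H_j\setminus D$ lies in an open cell $c\in E$, and moves to $c'$ when $c$ is split. If $c\in I(E)$, then $c'\in I'(E)$ by Lemma 10(ii). If $c\in B(E)$, the same follows from (a) and Lemma 10(ii). So the claim holds at the end of stage $j$.

In any later split, $\pi$ sends the new cell of each word to its old cell. By Lemma 10(ii), the relation $\bar x\in I(\bar D)$ persists. This proves Claim 2.

Fix $j$, and take $D$ from Claim 2. For any word $x$, the cells of all words in $D\cup\{x\}$ are eventually closed. From then on, $w(\bar D)=w_f(D)$ and $\bar x$ has the vector $a_x$. Hence $H_j\subseteq L_f(w_f(D))$.

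Suppose there is $y\in L_f(w_f(D))\setminus H_j$. Consider a time after stage $j$ at which the cells of all words in $D\cup\{y\}$ are closed. Since $B(D)\subseteq D$, we have $y\in I(D)$. Take $k$ from Claim 1. Then $T_k\subseteq D\subseteq H_j$. By Claim 2, every word of $H_j\cup\{y\}$ lies in a cell of $B(D)\cup I(D)$, and all these cells are marked $k$. Therefore $T_k\subseteq H_j\subset H_k$.

If no such $k$ exists, we conclude that $H_j=L_f(w_f(D))\in\mathcal L_f$. ∎

We can now prove the main result.

**Theorem 12.** For a class $\mathcal L$ of languages, the following statements are equivalent.

(i) $\mathcal L$ is contained in a Margin Class.

(ii) $\mathcal L\subseteq\mathcal L_f$ for some LES $(F,f)$.

(iii) $\mathcal L$ is TxtEx-learned by a set-driven, globally consistent and locally conservative learner.

(iv) $\mathcal L$ is TxtEx-learned by a set-driven or locally conservative learner which, in addition, is globally consistent or uses a uniformly decidable hypothesis space.

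(v) There are $(H_j)$ and $(T_j)$ as in Lemma 11 such that each $L\in\mathcal L$ equals some $H_j$, and no $L\in\mathcal L$ and $k$ satisfy $T_k\subseteq L\subset H_k$.

*Proof.* The implications from (i) to (ii) and from (iii) to (iv) are trivial. Theorem 4 leads from (ii) to (iii), and Lemma 11 leads from (v) to (i).

It remains to derive (v) from a learner $h$ as in (iv). If $h$ is globally consistent, let $R_\sigma=\{x\in\Sigma^*\mid h(\sigma\diamond x)=h(\sigma)\}$. Otherwise let $R_\sigma=L(h(\sigma))$. These sets are uniformly decidable, and $R_\sigma\subseteq L(h(\sigma))$.

We index the pairs in (v) by sequences $\sigma$. If $\mathrm{content}(\sigma)\not\subseteq R_\sigma$, let $T_\sigma=H_\sigma=\emptyset$. Otherwise let $T_\sigma=D=\mathrm{content}(\sigma)$, and define $H_\sigma$ as follows. If $h$ is locally conservative, let $H_\sigma=R_\sigma$. If not, then $h$ is set-driven, and we let
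$$H_\sigma=D\cup\{x\in R_\sigma\mid h(D\cup E)=h(D)\text{ for all }E\subseteq R_\sigma\cap\{0,\dots,x\}\}.$$

Under either definition, $H_\sigma\subseteq L(h(\sigma))$, and no extension of $\sigma$ by elements of $H_\sigma\cup\{\#\}$ changes the hypothesis. In the set-driven case, this follows by considering the largest added word outside $D$. So, if $L\in\mathcal L$ and $D\subseteq L\subseteq H_\sigma$, then $h$ converges to $h(\sigma)$ on a text for $L$. It follows that $L=L(h(\sigma))\supseteq H_\sigma$.

Finally, let $\sigma$ be a locking sequence for $L\in\mathcal L$. Then $R_\sigma=L$ and $H_\sigma=L$. ∎

**Corollary 13.** Every SEC is contained in a Margin Class, and some Margin Class is contained in no SEC.

*Proof.* SECs satisfy Theorem 12(iii) by [KK10, Theorem 6]. For the second statement, take a Margin Class containing the class of Proposition 5. ∎

If computability is not required, no condition on the learner remains.

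**Corollary 14.** A class $\mathcal L$ is identified from text by some not necessarily computable learner iff it is contained in a Margin Class defined from some not necessarily computable map $x\mapsto a_x$.

*Proof.* The "if" part follows as in Theorem 4. Conversely, an identified class is countable, and we may assume it is non-empty. List it as $(H_j)$, and let $T_j$ be the content of a locking sequence for $H_j$. No $L\in\mathcal L$ satisfies $T_j\subseteq L\subset H_j$. Now run the construction of Lemma 11 with these sequences as an oracle. ∎

In Theorem 12(i), containment cannot be replaced by equality, even for SECs.

**Proposition 15.** The SEC consisting of $\emptyset$, $\Sigma^*$ and all singletons is not a Margin Class.

*Proof.* The class is an SEC by way of its own inclusion lattice and the map $x\mapsto\{x\}$. Suppose it equals a Margin Class $\mathcal L_f$. Since $w_f(\emptyset)=0$ denotes $\emptyset$, the vector $w_f(\{x\})$ must denote $\{x\}$. For $x\ne y$, the vector $w_f(\{x,y\})$ denotes $\Sigma^*$. By (1), it is the same vector $w$ for all pairs.

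Write $w=\alpha a_x+\beta a_y$ as in (4). Both multipliers are positive, since $w$ differs from $w_f(\{x\})$ and $w_f(\{y\})$. So $\langle w,a_x\rangle=\langle w,a_y\rangle=1$ and $\alpha+\beta=\|w\|^2$. With $b_x=a_x-w/\|w\|^2$, we obtain $\alpha b_x+\beta b_y=0$. Also $b_x\ne0$, as otherwise $w=w_f(\{x\})$. But three non-zero vectors cannot be pairwise negative multiples of each other. ∎

## 6 Conclusion and Outlook

The characterization of [KK10] extends beyond strong monotonicity when suprema are replaced by shortest solutions. For individual learners, a computable rank takes the place of strong monotonicity. For classes, no replacement is needed: the set-driven, globally consistent and locally conservative learners learn exactly the subclasses of Margin Classes.

Our results concern computability only. The construction of Lemma 11 uses very small perturbations, and it may enlarge the samples needed for convergence. We do not know which classes admit a polynomial time kernel $\langle a_x,a_y\rangle$, or whether the vectors $a_x$ can always be chosen of equal length. Proposition 8 also leaves open which individual learners are LELs over $\mathbb Q$.
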